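\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{hyp}{A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}
\title{\bf The Copula of a Factor Model Determines Its Margins:\\ One Redundant Asset Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymmetric dependence is tested on the copula in order to separate it from the skewness of single returns. I show that in linear factor models the two cannot be separated. Suppose that $N$ returns load on $K\geq2$ factors with a regular power-law tail, that every asset enters some factor-neutral portfolio, and that no two assets have proportional loadings. Then the copula alone determines the margins, the loading space and the laws of the factors and shocks, up to affine normalizations. The competing model may have any integrable factor law, and the shocks range over a non-parametric class. The result holds with $N=K+1$, the smallest possible number, whereas the standard identification argument needs $2K+1$. Versions hold for exponential tails and for Gaussian factors. As a consequence, the copula is centrally symmetric if and only if the returns are, and it determines the sign of every co-skewness. An explicit counterexample for every $K$ shows that the tail condition cannot simply be dropped.
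\end{abstract}

\section{Introduction}

Equity returns appear more dependent in falling markets than in rising ones \citep{LS,AC}. The usual measures of this effect also react to the skewness of the individual returns. For this reason \citet{Fr} tests the central symmetry of the copula. Extending \citet{Ne}, that paper splits central symmetry into marginal symmetry and copula central symmetry, and it observes that asymmetries of the two kinds can offset each other. It leaves open how to obtain the sign of the asymmetry.

For a general random vector the two symmetries are logically independent. Equity returns, however, are normally described by common factors plus idiosyncratic shocks, and the same shocks then shape both the margins and the copula. Can skewed factors and shocks produce a symmetric copula? If the copula is asymmetric, does it reveal where the asymmetry comes from and in which direction it goes? Both questions lead to an identification problem: to recover a factor model after an unknown increasing transformation has been applied to each coordinate. This is also the problem of identifying the factor copulas of \citet{OP} without parametric assumptions.

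A first approach splits the coordinates into three conditionally independent blocks and diagonalizes an integral operator \citep{HS}. \citet{Fb} applies it to factor models with unknown monotone outcome functions; see also \citet{Zh}. Two of the blocks must each carry complete information on the $K$ factors, so $2K+1$ coordinates are needed, as in the linear theory of \citet{AR}. With the ten portfolios used by \citet{Fr}, at most four factors are allowed.

A second approach comes from signal processing, where the model is called a post-nonlinear mixture \citep{TJ}. \citet{LF} identify the transformations from the null space of the loading matrix, and need less redundancy. Their model has no shocks, so the observations lie on a surface from which the transformations can be read. With shocks there is no such surface. \citet{CX} allow both noise and a flexible latent law, but the measurement parameter they identify is finite-dimensional.

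I prove that a single factor-neutral portfolio is enough, even when the shocks have unknown laws. The result covers every $K$ from $2$ to $N-1$, and it fails for $K=N$. The price is a condition on the tail of the factor law, met for example by Student and skew-$t$ factors. My assumptions are therefore not nested with those of \citet{Fb}, who also allows regressors.

The proof does not condition on the factors. A neutral portfolio of a competing model gives one linear identity with a term for each asset. Far in its tail the factor density is almost invariant under translations, and I use these translations to remove all terms but one. The argument builds on the Stein identity for infinitely divisible laws \citep{AH} and on the finite differences of the Darmois--Skitovich theorem \citep{KLR}. It is an instance of identification at infinity in the sense of \citet{Ch}.

Section \ref{sec:model} introduces the model. Section \ref{sec:main} states the identification theorem, the steps of its proof and the counterexamples. Section \ref{sec:equity} draws the consequences for equity portfolios, and Section \ref{sec:end} concludes. Proofs are in the Appendix.

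\section{Central Symmetry in Factor Models}\label{sec:model}

A random vector $X$ is \emph{centrally symmetric} if $X-\mu\eqd\mu-X$ for some $\mu$. If its margins are continuous, its copula $C$ is \emph{centrally symmetric} when $C=\bar C$, where $\bar C$ is the copula of $-X$.

\begin{defi}[Factor Model]
A factor model is a random vector
\[X=Bf+\varepsilon\in\R^N,\]
where $B$ is an $N\times K$ matrix of rank $K$ with rows $b_1,\dots,b_N$, the factor vector $f$ is integrable, and $f,\varepsilon_1,\dots,\varepsilon_N$ are independent. I write $Z=Bf$, and $W=\{w:B^{\top}w=0\}$ for the space of neutral portfolios. The model is \emph{proper} if every asset has a nonzero weight in some $w\in W$.
\end{defi}

Equivalently, a model is proper if $B$ keeps rank $K$ after any one row is deleted. When $N=K+1$, this says that the only neutral portfolio has no zero weight.

Skewness can be completely invisible in the copula of a factor model. Let $f$ be exponential with rate $3/2$, and let $\varepsilon_1,\varepsilon_2$ be exponential with rate $1$. The density of $X=(f+\varepsilon_1,f+\varepsilon_2)$ on the positive quadrant is $3e^{-x_1-x_2}(e^{\min(x_1,x_2)/2}-1)$. In the variables $u_j=1-e^{-x_j/2}$ it becomes
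\[12\min(u_1,u_2)\,\{1-\max(u_1,u_2)\},\]
which is invariant under $u\mapsto(1-u_1,1-u_2)$. The copula is thus centrally symmetric, although all three ingredients have skewness $2$. The following assumptions exclude such cancellations. I write $\hat\tau(t)=\int e^{\ii ty}\tau(dy)$.

\begin{hyp}[Shocks]\label{A1}
Each $\varepsilon_j$ has a finite mean and a bounded, continuous, positive density. For some finite signed measures $\tau_j,\rho_j$, its characteristic function satisfies
\begin{equation}\label{stein}
-\ii\,\varphi_j'(t)=\{\hat\tau_j(t)+\ii t\hat\rho_j(t)\}\,\varphi_j(t),\qquad t\in\R .
\end{equation}
\end{hyp}

A proper model satisfying \textbf{A\ref{A1}} is called \emph{admissible}. Condition \eqref{stein} is preserved by affine maps and by convolution, and it is mild.

\begin{prop}\label{examples}
Condition \eqref{stein} holds for every infinitely divisible law with a finite mean. It also holds for every law with a finite variance such that $\varphi$ has no zeros and $(\log\varphi)'$, $(\log\varphi)''$ are bounded.
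\end{prop}

This covers Gaussian, Student, generalized hyperbolic, Laplace, logistic, Gumbel and stable shocks with a finite mean.

\begin{hyp}[Loadings]\label{A2}
Any two rows of $B$ are linearly independent.
\end{hyp}

For a proper model with $N=K+1\geq3$, \textbf{A\ref{A2}} holds automatically.

\begin{defi}[Tails]
A factor density $\nu$ is \emph{regular at infinity} if, for each asset $i$, there are a unit vector $d_i$ with $b_i\cdot d_i=0$ and a cone
\[\Gamma_i=\{y\in\R^K:\ |y|>1/c,\ |\,y/|y|-d_i|<c\},\qquad c>0,\]
on which $\nu$ is positive and smooth, with
\begin{equation}\label{symbol}
|\partial^\alpha\log\nu(y)|\leq C_\alpha|y|^{1-|\alpha|}\qquad\text{for every multi-index }\alpha\geq0 .
\end{equation}
A univariate distribution function $F$ has \emph{exponential tails} if $F'/\min(F,1-F)$ is bounded above and away from zero.
\end{defi}

\begin{hyp}[Factors]\label{A3}
One of the following holds.
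\begin{itemize}
\item[(P)] $f$ has a density $\nu$ that is regular at infinity, and $\nu(y)\geq|y|^{-\kappa}$ on the cones $\Gamma_i$ for some $\kappa$.
\item[(E)] $f$ has a density that is regular at infinity, and the margins of $X$ have exponential tails.
\item[(G)] $f$ is nondegenerate Gaussian. With $\Sigma=\mathrm{Cov}(Z)$ and $e_j$ the canonical basis, the vectors $e_i,e_j,\Sigma e_i,\Sigma e_j$ are linearly independent for all $i\neq j$.
\end{itemize}
\end{hyp}

Condition (P) imposes no restriction on $\nu$ outside finitely many thin cones. For $K\geq2$ and every $B$, it holds for multivariate Student factors and for the skew-$t$ factors of \citet{AzC}. It also holds for any compactly supported density contaminated with an arbitrarily small Student component. For independent Student factors it holds whenever each row of $B$ has at least two nonzero entries, because $d_i$ can then be chosen off the coordinate hyperplanes. Condition (E) is meant for generalized hyperbolic models with exponential tails. The rank condition in (G) holds for almost every $B$ when $K\geq2$ and $N\geq4$.

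\section{Recovering the Margins from the Copula}\label{sec:main}

A tilde marks the objects of a second model.

\begin{theorem}\label{main}
Let $X$ be an admissible model satisfying \textbf{A\ref{A2}} and \textbf{A\ref{A3}}. Let $\tilde X$ be any admissible model with the same copula, with any number of factors and any factor law. In case (E), assume that its margins also have exponential tails. Then there is a matrix $\Lambda=\mathrm{diag}(\lambda_j)$, $\lambda_j>0$, such that
\[\tilde X\eqd\Lambda X+\text{constant}.\]
Moreover, there are real $\mu_j,v_j$ with
\begin{equation}\label{ratio}
\tilde\varphi_j(t)=\varphi_j(\lambda_jt)\exp(\ii\mu_jt-v_jt^2/2).
\end{equation}
In cases (P) and (E), every $v_j$ is zero and $\tilde Z\eqd\Lambda Z+\text{constant}$.
\end{theorem}

Under (P) or (E), the copula therefore identifies the whole model. Under (G), a Gaussian component can sometimes be moved between shocks and factors, as in classical factor analysis, but the law of $X$ is still identified up to the location and scale of each coordinate.

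\begin{coro}\label{symm}
For an admissible model satisfying \textbf{A\ref{A2}} and \textbf{A\ref{A3}}, the following are equivalent:
\begin{itemize}
\item[i)] the copula of $X$ is centrally symmetric;
\item[ii)] $X$ is centrally symmetric;
\item[iii)] $f$ is centrally symmetric and every $\varepsilon_j$ is symmetric.
\end{itemize}
\end{coro}

\subsection{Steps of the Argument}

The margins $F_j$ and $\tilde F_j$ have continuous positive densities. Hence $g_j=\tilde F_j^{-1}\circ F_j$ is an increasing $C^1$ diffeomorphism of $\R$, with inverse $\gamma_j$, and equality of the copulas means
\[\tilde X\eqd(g_1(X_1),\dots,g_N(X_N)).\]
I must show that each $g_j$ is affine.

Let $W^{1,1}$ be the space of absolutely continuous functions with $\|a\|_{1,1}=\|a\|_1+\|a'\|_1<\infty$. For $a\in W^{1,1}$, put $A=a\circ\gamma_j$ and
\begin{equation}\label{defL}
\cL_ja(x)=g_j(x)a(x)-\int A(g_j(x)+y)\,\tilde\tau_j(dy)-\int A'(g_j(x)+y)\,\tilde\rho_j(dy).
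\end{equation}
This operator acts on the $j$-th return alone, and in expectation it multiplies by the unobserved $\tilde Z_j$. I also define
\[T_ja(z)=\E\,a(z+\varepsilon_j),\qquad S_ta=a(\cdot-t),\qquad \cL_{j,t}=S_{-t}\cL_jS_t,\qquad h(z)=e^{-z^2/(2L)}.\]

\begin{lemma}\label{relation}
We have $\E|\cL_ja(X_j)|\leq C\|a\|_{1,1}$. For every large $L$, there is $a_j\in W^{1,1}$ with $T_ja_j=h$, with $a_j$ and $a_j'$ bounded, and with a Fourier transform that has no zeros. The functions $\psi_j(t,\cdot)=T_j\cL_{j,t}a_j$ satisfy
\begin{equation}\label{apriori}
\sup_{t\in\R}\E|\psi_j(t,Z_j-t)|<\infty .
\end{equation}
For all $\tilde w\in\tilde W$ and $t\in\R^N$,
\begin{equation}\label{rel}
\sum_{j=1}^N\tilde w_jQ_j(t)=0,\qquad Q_j(t)=\E\Big[\psi_j(t_j,Z_j-t_j)\prod_{l\neq j}h(Z_l-t_l)\Big].
\end{equation}
\end{lemma}

In \eqref{rel}, the shocks of all assets other than $j$ have been replaced by a known Gaussian window. The bound \eqref{apriori} does not depend on where that window is placed, so the window can be sent into the tail of the factor law. Write $\Delta_su(t)=u(t+s)-u(t)$.

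\begin{lemma}\label{poly}
Under the assumptions of Theorem \ref{main}, for each $i$ there is an integer $m$ such that, for all real $s$ and $t$,
\begin{equation}\label{frechet}
\Delta_s^m\psi_i(t,\cdot)=0\quad\text{almost everywhere},
\end{equation}
where the differences act on $t$.
\end{lemma}

\begin{lemma}\label{affine}
Under the same assumptions, \eqref{frechet} implies that $g_i$ is affine.
\end{lemma}

\subsection{Sharpness}

The competing model must have fewer factors than assets.

\begin{prop}\label{noredundancy}
For every $B$ and $f$, there are shocks satisfying \textbf{A\ref{A1}} and a non-affine increasing $g_1$ such that $(g_1(X_1),X_2,\dots,X_N)$ is distributed as a model with $N$ factors that satisfies \textbf{A\ref{A1}}. If $f\eqd-f$, this model can be chosen with a centrally symmetric copula and an asymmetric margin.
\end{prop}

With one redundant asset, some condition on the factor law is also needed, whatever the loadings.

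\begin{prop}\label{gumbel}
Let $N=K+1\geq3$, and let $B$ be the loading matrix of any proper model. There are two admissible $K$-factor models, the first with loadings $B$, which have the same copula but are not related by coordinatewise affine maps. Their factor densities are smooth and positive, and have all moments.
\end{prop}

The factor densities in this example decay doubly exponentially, so \eqref{symbol} fails.

\section{Consequences for Equity Portfolios}\label{sec:equity}

The statistic of \citet{Fr} is $\int(C_T-\bar C_T)^2\,dC_T$, where $C_T$ and $\bar C_T$ are the empirical copula and its survival counterpart. For stationary ergodic data these converge uniformly to $C$ and $\bar C$, so the statistic converges almost surely to $\int(C-\bar C)^2\,dC$. An admissible model has a positive density, so this limit vanishes only if $C=\bar C$. By Corollary \ref{symm}, it vanishes only if the factor vector and all shocks are symmetric. For ten portfolios, the statement allows up to nine factors.

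Two readings follow. First, a symmetric copula implies every property that \citet{Fr} derives from full central symmetry: all portfolios are symmetric, odd central moments vanish, and upper and lower exceedance correlations agree. Second, an asymmetric copula is not by itself evidence of contagion. It already arises with symmetric factors, constant loadings and a single skewed idiosyncratic shock.

Theorem \ref{main} also settles the question of the sign at the population level. Skewness, standardized co-skewness and exceedance correlations of standardized returns do not change under increasing affine maps of the coordinates. When they exist, they are therefore functions of the copula. Under (P) or (E), the same holds separately for the common component and for each shock, so the copula also reveals the source of the asymmetry.

\section{Conclusion}\label{sec:end}

In a proper factor model with regular tails, the copula carries all the information in the return distribution except locations and scales. One redundant asset suffices, and zero does not. In such models, copula central symmetry and central symmetry are the same hypothesis.

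Several questions remain open. The theorem concerns identification, and I give no estimator or rate. Since the proof uses the tail of the factor law, recovery may be slow. I have not classified all the exceptions with $N=K+1$, of which Proposition \ref{gumbel} gives one family. Finally, shocks that share a random volatility are not independent, and are not covered.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. I use three classical facts.
\begin{itemize}
\item Wiener's Tauberian theorem \citep[Chapter 9]{Ru}: if $p\in L^1$ has a Fourier transform without zeros, its translates span a dense subspace of $L^1$. Equivalently, a bounded $u$ with $u*p=0$ vanishes almost everywhere.
\item Fr\'echet's theorem: a continuous $u$ with $\Delta_s^mu=0$ for all $s$ is a polynomial.
\item If $\int u(y)e^{\theta\cdot y}dy$ converges absolutely and equals zero for all $\theta\in\R^K$, then $u=0$ almost everywhere.
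\end{itemize}
I also use that a function in the Sobolev space $H^1(\R)$ is the Fourier transform of an integrable function, which follows from the Cauchy--Schwarz inequality.

\subsection{Proof of Proposition \ref{examples}}
\begin{proof}
For an infinitely divisible law with mean $\mu$, Gaussian variance $\sigma^2$ and L\'evy measure $\Pi$,
\[-\ii(\log\varphi)'(t)=\mu+\ii\sigma^2t+\int y(e^{\ii ty}-1)\,\Pi(dy).\]
The constant $\mu$ and the integral over $|y|>1$ form the Fourier transform of a finite signed measure $\tau$. For $|y|\leq1$, write $y(e^{\ii ty}-1)=\ii t\,y^2\int_0^1e^{\ii tuy}du$. The remaining terms then equal $\ii t\hat\rho(t)$ for a finite measure $\rho$.

In the second case, $-\ii(\log\varphi)'(t)/(1+\ii t)$ belongs to $H^1$ and is Hermitian. It is therefore the Fourier transform of a real integrable function, which serves as the density of both $\tau$ and $\rho$.
\end{proof}

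\subsection{Proof of Lemma \ref{relation}}
\begin{proof}
Let $\tilde p_j$ be the density of $\tilde\varepsilon_j$. The density of $\tilde X_j$ is at most $\|\tilde p_j\|_\infty$. Also $\|A\|_\infty=\|a\|_\infty\leq\|a'\|_1$ and $\|A'\|_1=\|a'\|_1$, because total variation is invariant under reparametrization. Hence
\[\E|\cL_ja(X_j)|\leq\|a'\|_1\big(\E|\tilde X_j|+\|\tilde\tau_j\|+\|\tilde\rho_j\|\,\|\tilde p_j\|_\infty\big).\]

By \eqref{stein}, $|\varphi_j'|\leq C(1+|t|)|\varphi_j|$. Thus $\varphi_j$ has no zeros, and both $1/\varphi_j$ and its derivative are $O(e^{Ct^2})$. Write $h(z)=\int\beta(t)e^{\ii tz}dt$, where $\beta(t)$ is proportional to $e^{-Lt^2/2}$, and set
\[a_j(x)=\int\frac{\beta(t)}{\varphi_j(t)}\,e^{\ii tx}\,dt .\]
Then $T_ja_j=h$. For large $L$, both $\beta/\varphi_j$ and $t\beta/\varphi_j$ lie in $L^1\cap H^1$. So $a_j$ and $a_j'$ are bounded and integrable. Since $\psi_j(t,Z_j-t)=\E[\cL_jS_ta_j(X_j)\mid f]$ and $\|S_ta_j\|_{1,1}$ does not depend on $t$, \eqref{apriori} follows.

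Inverting the Fourier transform in \eqref{stein} gives
\[x\,\tilde p_j(x)=(\tilde\tau_j*\tilde p_j)(x)-(\tilde\rho_j*\tilde p_j)'(x).\]
In particular $\tilde\rho_j*\tilde p_j$ belongs to $W^{1,1}$, so it vanishes at infinity. Multiply by $A(z+x)$ and integrate by parts. In view of \eqref{defL}, the result is
\[\E\big[(\cL_ja)(\gamma_j(z+\tilde\varepsilon_j))\big]=z\,\E A(z+\tilde\varepsilon_j)\qquad\text{for every }z .\]
Apply this with $a=S_{t_j}a_j$, conditionally on $\tilde f$. Since $X\eqd(\gamma_1(\tilde X_1),\dots,\gamma_N(\tilde X_N))$,
\[\E\Big[\cL_jS_{t_j}a_j(X_j)\prod_{l\neq j}S_{t_l}a_l(X_l)\Big]=\E\Big[\tilde Z_j\prod_{l=1}^NS_{t_l}a_l(\gamma_l(\tilde X_l))\Big].\]
Conditioning on $f$ shows that the left side is $Q_j(t)$. Multiply by $\tilde w_j$ and sum over $j$. The right sides cancel because $\tilde w\cdot\tilde Z=0$.
\end{proof}

\subsection{Proof of Lemma \ref{poly}}
\begin{proof}
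Fix $i$, and choose $\tilde w\in\tilde W$ with $\tilde w_i\neq0$.

\medskip\noindent\emph{Cases (P) and (E). Step 1: the factor density at infinity.}
Write $d=d_i$. By \eqref{symbol} with $\alpha=0$, $\nu(y)\geq e^{-C|y|}$ on $\Gamma_i$. Since $b_i\cdot d=0$, each hyperplane $\{b_i\cdot y=z\}$ meets $\Gamma_i$ in a set that contains a unit $(K-1)$-dimensional disc within distance $C(1+|z|)$ of the origin. The density $\nu_i$ of $Z_i$ therefore satisfies
\begin{equation}\label{lower}
\nu_i(z)\geq ce^{-C|z|}.
\end{equation}

The vectors $\theta_R=\nabla\log\nu(Rd)$ are bounded. Let $R\to\infty$ along a sequence for which $\theta_R\to\theta$, and define $q_R$ by
\[\nu(Rd+y)=\nu(Rd)\,e^{\theta_R\cdot y}\,q_R(y).\]
For some $c_0>0$ and all large $R$, the ball of radius $2c_0R$ around $Rd$ lies in $\Gamma_i$. For $|y|\leq2c_0R$, Taylor's formula and \eqref{symbol} give
\[|\log q_R|\leq C|y|^2/R,\qquad|\nabla\log q_R|\leq C|y|/R,\qquad|\partial^\alpha\log q_R|\leq C_\alpha R^{-|\alpha|/2}\quad(|\alpha|\geq2).\]
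Hence $q_R\to1$ pointwise and, on the same ball,
\begin{equation}\label{flat}
|\partial^\alpha q_R(y)|\leq C_\alpha R^{-|\alpha|/2}(1+|y|)^{|\alpha|}e^{C|y|^2/R}.
\end{equation}

\medskip\noindent\emph{Step 2: moving the window.}
Fix $t\in\R^N$ and $s\in\R$, and put $G_j(y)=\prod_{l\neq j}h(b_l\cdot y-t_l)$. Since the model is proper, the rows $b_l$, $l\neq j$, span $\R^K$. So $G_j(y)\leq Ce^{-c_1|y|^2}$ for some $c_1>0$. For $u\in\R^K$, the substitution $f=Rd+u+y$ gives
\begin{align}
I_j(u)&:=\frac{e^{-\theta_R\cdot u}}{\nu(Rd)}\,Q_j\big(t+B(Rd+u)\big)\notag\\
&=\int\psi_j\big(t_j+b_j\cdot(Rd+u),\,b_j\cdot y-t_j\big)\,G_j(y)\,e^{\theta_R\cdot y}\,q_R(y+u)\,dy.\label{Ij}
\end{align}
By \eqref{rel}, $\sum_j\tilde w_jI_j(u)=0$ for all $u$. Below, $u$ ranges over a finite set that does not depend on $R$. I need two estimates.

First, by \eqref{apriori}, the part of \eqref{Ij} with $|y|>c_0R$ is at most
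\[Ce^{-c_1c_0^2R^2}/\nu(Rd)\leq Ce^{-c_1c_0^2R^2+CR}\longrightarrow0 .\]

Second, for an exponent $\kappa$ that does not depend on $t$ or $u$,
\begin{equation}\label{local}
\int_{|y|\leq c_0R}\big|\psi_j\big(t_j+b_j\cdot(Rd+u),\,b_j\cdot y-t_j\big)\big|\,e^{-c_1|y|^2/2}\,dy\leq CR^\kappa .
\end{equation}
In case (P), this follows from \eqref{apriori} and the bound $\nu(Rd+u+y)\geq cR^{-\kappa}$. In case (E), $g_j'(x)=F_j'(x)/\tilde F_j'(g_j(x))$ is bounded above and away from zero, because both margins have exponential tails and $F_j=\tilde F_j\circ g_j$. Since $a_j$ and $a_j'$ are bounded, \eqref{defL} gives $|\cL_jS_ra_j(x)|\leq C(1+|x|)$ uniformly in $r$. Thus $|\psi_j(r,x)|\leq C(1+|r|+|x|)$, and \eqref{local} holds with $\kappa=1$.

\medskip\noindent\emph{Step 3: removing the other assets.}
By \textbf{A\ref{A2}}, for each $j\neq i$ there is $u_j\in\R^K$ with $b_j\cdot u_j=0$ and $b_i\cdot u_j=s$. Fix an integer $n>2\kappa$. Let $D=\prod_{j\neq i}\Delta_{u_j}^n$ act on the variable $u$.

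Take $j\neq i$. A shift of $u$ by $u_j$ does not change the arguments of $\psi_j$ in \eqref{Ij}, so $\Delta_{u_j}^n$ acts only on $q_R$. By \eqref{flat}, for large $R$ and $|y|\leq c_0R$,
\[G_j(y)\,e^{\theta_R\cdot y}\,|\Delta_{u_j}^nq_R(y+u)|\leq CR^{-n/2}e^{-c_1|y|^2/2}.\]
The two estimates of Step 2 give $\Delta_{u_j}^nI_j(u)=O(R^{\kappa-n/2})+o(1)\to0$. Hence $DI_j(0)\to0$ for all $j\neq i$. Since $\tilde w_i\neq0$, also $DI_i(0)\to0$.

For $j=i$, the arguments of $\psi_i$ in \eqref{Ij} do not depend on $R$, because $b_i\cdot d=0$. By \eqref{apriori} and \eqref{lower}, this factor is integrable against every Gaussian function of $y$. Dominated convergence on $|y|\leq c_0R$, together with the first estimate, gives
\[I_i(u)\longrightarrow\int\psi_i(t_i+b_i\cdot u,\,b_i\cdot y-t_i)\,G_i(y)\,e^{\theta\cdot y}\,dy .\]
With $m=n(N-1)$, it follows that
\[\int(\Delta_s^m\psi_i)(t_i,\,b_i\cdot y-t_i)\,G_i(y)\,e^{\theta\cdot y}\,dy=0\qquad\text{for all }t\in\R^N .\]
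Now fix $t_i$ and vary the other $t_l$. Up to a constant, $G_i(y)$ is a fixed Gaussian function times $\exp(\sum_{l\neq i}t_l\,b_l\cdot y/L)$. The exponent runs through all linear forms in $y$. Uniqueness of the Laplace transform gives \eqref{frechet}.

\medskip\noindent\emph{Case (G).}
Absorb the mean of $Z$ into the shocks. Put $H=\Sigma(\Sigma+LI)^{-1}$. Since $LH\to\Sigma$ as $L\to\infty$, I can take $L$ so large that $e_i,e_j,He_i,He_j$ are linearly independent for all $j\neq i$.

The law of $Z$, reweighted by $\prod_lh(Z_l-t_l)$ and normalized, is Gaussian with mean $Ht$ and covariance $LH$. Dividing \eqref{rel} by $\E\prod_lh(Z_l-t_l)$ gives
\[\sum_j\tilde w_j\,\Psi_j\big(t_j,(Ht)_j-t_j\big)=0,\qquad\Psi_j(r,\mu)=\E\,\frac{\psi_j(r,\mu+\eta_j)}{h(\mu+\eta_j)},\]
where $\eta_j$ is centered Gaussian with variance $LH_{jj}>0$. The pair of arguments of $\Psi_j$ ranges over all of $\R^2$, and the expectation converges absolutely by \eqref{apriori}.

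For $j\neq i$, choose $v^j\in\R^N$ with $v^j_j=(Hv^j)_j=0$ and $v^j_i=(Hv^j)_i=s$. Shifting $t$ by $v^j$ leaves the $j$-th term unchanged, and shifts the arguments of $\Psi_i$ by $(s,0)$. Applying $\prod_{j\neq i}\Delta_{v^j}$ yields $\Delta_s^{N-1}\Psi_i(r,\mu)=0$ for all $r$ and $\mu$, with differences in $r$. Uniqueness of the Laplace transform in $\mu$ gives \eqref{frechet} with $m=N-1$.
\end{proof}

\subsection{Proof of Lemma \ref{affine}}
\begin{proof}
I drop the index $i$, except on the function $a_i$ of Lemma \ref{relation}.

\medskip\noindent\emph{Step 1: removing the shock.}
Equation \eqref{frechet} says that
\begin{equation}\label{TDL}
T\,\Delta_s^m\cL_ta=0\quad\text{almost everywhere, for all }s,t,
\end{equation}
when $a=a_i$. Since $\cL_tS_r=S_r\cL_{t+r}$, it also holds for the translates of $a_i$.

These translates span a dense subspace of $W^{1,1}$. Indeed, $a\mapsto a+a'$ is an isomorphism of $W^{1,1}$ onto $L^1$ that commutes with translations, and Wiener's theorem applies to $a_i+a_i'$. The density of $Z_i$ is bounded below on compact sets, by \eqref{lower} or by normality. So Lemma \ref{relation} shows that $a\mapsto T\cL_ta$ is continuous from $W^{1,1}$ to $L^1_{\rm loc}$. Thus \eqref{TDL} holds for every $a\in W^{1,1}$.

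Let $a$ be $C^1$ with compact support, and put $A_t(y)=a(\gamma(y)-t)$. Then
\begin{equation}\label{Lt}
\cL_ta(x)=g(x+t)a(x)-\int A_t(g(x+t)+y)\,\tilde\tau(dy)-\int A_t'(g(x+t)+y)\,\tilde\rho(dy).
\end{equation}
This function is jointly continuous in $(t,x)$, and bounded in $x$ for each $t$. As $\varphi$ has no zeros, Wiener's theorem and \eqref{TDL} give $\Delta_s^m\cL_ta(x)=0$ everywhere. By Fr\'echet's theorem, $t\mapsto\cL_ta(x)$ is a polynomial.

\medskip\noindent\emph{Step 2: $g$ is a polynomial.}
Take $a$ with values in $[0,1]$, equal to one on $[-M,M]$, and with $\|a'\|_1=2$. Let $M\to\infty$ with $t$ fixed. The first integral in \eqref{Lt} converges boundedly to $\tilde\tau(\R)$.

The support of $A_t'$ recedes to infinity, while $\|A_t'\|_1=2$. So, by Fubini's theorem, the $L^1$ norm of the second integral over a compact set of $x$ is at most $C\,|\tilde\rho|(\{|y|\geq M'\})$, where $M'\to\infty$. Therefore $\cL_ta\to g(\cdot+t)-\tilde\tau(\R)$ in $L^1_{\rm loc}$. It follows that $\Delta_s^mg=0$ for all $s$, and $g$ is a polynomial.

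\medskip\noindent\emph{Step 3: its degree is one.}
Suppose that the degree is larger than one, so that $\gamma'(y)\to0$ as $y\to\infty$. Fix $x$ and a compactly supported $C^1$ function $a$. By Steps 1 and 2, the sum of the two integrals in \eqref{Lt} is a polynomial in $t$. As $t\to\infty$, we have $\|A_t'\|_\infty\to0$, and $A_t(g(x+t)+y)\to a(x)$ for each $y$. This polynomial converges to $a(x)\tilde\tau(\R)$, and is therefore constant. Setting $t=0$ gives
\[\int A(u+y)\,\tilde\tau(dy)+\int A'(u+y)\,\tilde\rho(dy)=\tilde\tau(\R)\,A(u)\]
for every $u$ and every compactly supported $C^1$ function $A$. Taking Fourier transforms and using \eqref{stein}, $\tilde\varphi'/\tilde\varphi$ is constant. Then $\tilde\varepsilon_i$ is degenerate, which contradicts \textbf{A\ref{A1}}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
By Lemmas \ref{poly} and \ref{affine}, every $g_j$ is affine. This proves the first claim. After rescaling and shifting the second model, I may assume $\tilde X\eqd X$.

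Let $\chi_j$ be the continuous logarithm of $\tilde\varphi_j/\varphi_j$ with $\chi_j(0)=0$. The characteristic functions $\Phi$ of $Z$ and $\tilde\Phi$ of $\tilde Z$ are $C^1$, and
\begin{equation}\label{Phi}
\Phi(\xi)=\tilde\Phi(\xi)\exp\sum_j\chi_j(\xi_j).
\end{equation}
Both models are proper, so there are $w\in W$ and $\tilde w\in\tilde W$ without zero entries. Since $\tilde\Phi$ is constant in the direction $\tilde w$,
\begin{equation}\label{score}
\tilde w\cdot\nabla\Phi(\xi)=\Phi(\xi)\sum_j\tilde w_j\chi_j'(\xi_j).
\end{equation}
The functions $\Phi$ and $\nabla\Phi$ are invariant under translations by $W$, and $\Phi\neq0$ on an open tube around $W$. For $\xi$ in this tube and all real $s$, it follows that
\[\sum_j\tilde w_j\{\chi_j'(\xi_j+sw_j)-\chi_j'(\xi_j)\}=0 .\]
Varying one coordinate at a time shows that each bracket is locally constant in $\xi_j$. The tube projects onto every coordinate axis, so each bracket is constant on $\R$. Thus the continuous function $\chi_j'$ is affine. Since $\chi_j(-t)=\overline{\chi_j(t)}$, this gives \eqref{ratio}.

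Evaluating \eqref{Phi} at $\xi=s\tilde w$ now shows that $\tilde w\cdot Z$ is Gaussian, possibly degenerate. In cases (P) and (E), $\nu(y)\geq e^{-C|y|}$ on an open cone. So every nonzero linear combination of the factors has a heavier tail than a Gaussian variable, and therefore $\tilde w\in W$. The left side of \eqref{score} then vanishes, which forces $v_j=0$ for all $j$. By \eqref{Phi}, $Z\eqd\tilde Z+\text{constant}$.
\end{proof}

\subsection{Proof of Corollary \ref{symm}}
\begin{proof}
The implications iii) $\Rightarrow$ ii) $\Rightarrow$ i) are immediate. Assume i). The model $-X=B(-f)+(-\varepsilon)$ is admissible and has copula $\bar C=C$. In case (E), its margins have exponential tails. By Theorem \ref{main}, $-X\eqd\Lambda X+\text{constant}$. The variables $X_j$ and $-X_j$ have the same interquartile range, so $\Lambda=I$ and ii) holds.

In \eqref{ratio} we now have $\tilde\varphi_j(t)=\varphi_j(-t)$. Taking moduli gives $v_j=0$, so each $\varepsilon_j$ is symmetric. Dividing the characteristic function of $X$ by those of the shocks shows that $Z$ is centrally symmetric. So is $f$, since $B$ is injective.
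\end{proof}

\subsection{Proof of Proposition \ref{noredundancy}}
\begin{proof}
Let $\varepsilon_j=\eta_j+\zeta_j$, where $\eta_j$ is logistic with scale $2$, $\zeta_j$ has density $e^{-|x|}/2$, and all variables are independent. The density $p$ of $Y=Z+\eta$ is positive, with $|\partial_1p|\leq p/2$ and $|\partial_1^rp|\leq C_r\,p$. Hence the density $q$ of $Y+\zeta_1e_1$ satisfies $|\partial_1^rq|\leq C_r\,p$ and $(1-\partial_1^2)q=p$.

Take a nonzero smooth $\omega$ supported in $(1,2)$. For small $\delta>0$, put
\[\gamma(x)=x+\delta\omega(x),\qquad\tilde q(y)=q(\gamma(y_1),y_2,\dots,y_N)\,\gamma'(y_1).\]
Then $\tilde p=(1-\partial_1^2)\tilde q=p\,\{1+O(\delta)\}$ uniformly. So $\tilde p$ is a probability density with a finite mean. If $\tilde Y$ has this density and is independent of $\zeta$, then $\tilde Y+\zeta_1e_1$ has density $\tilde q$. Thus
\[(\gamma^{-1}(X_1),X_2,\dots,X_N)\eqd\tilde Y+\zeta,\]
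which is a model with $N$ factors. If $f\eqd-f$, its copula is centrally symmetric. Its first margin has median zero and is not symmetric, because $\gamma$ alters only the positive half-line.
\end{proof}

\subsection{Proof of Proposition \ref{gumbel}}
\begin{proof}
Multiplying the coordinates of both models by the same nonzero constants does not affect the claim. I may therefore assume that the neutral portfolio has $w_j>0$ for all $j$, and $w_1\neq w_2$.

On $V=w^\perp$, give $Z$ the density proportional to $\exp(-\sum_je^{-z_j})$. It has all moments, because $\max_j(-z_j)\geq c|z|$ on $V$. Let $\varepsilon_j$ be the logarithm of a standard exponential variable. This is a reflected Gumbel variable, so \textbf{A\ref{A1}} holds. For $v_1,\dots,v_N\geq0$,
\[\mathbb{P}\big(\log(1+e^{X_j})>v_j\text{ for all }j\big)=\E\exp\Big(-\sum_j(e^{v_j}-1)e^{-Z_j}\Big)=C\int_V\exp\Big(-\sum_je^{v_j-z_j}\Big)dz .\]
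By translation invariance of Lebesgue measure on $V$, the last integral depends on $v$ only through $w\cdot v$. The variables $w_j\log(1+e^{X_j})$ are therefore exchangeable.

It follows that the admissible model $\tilde X=(X_2,X_1,X_3,\dots,X_N)$ has the same copula as $X$. Its first margin is linked to that of $X$ by
\[g_1(x)=\log\big\{(1+e^x)^{w_1/w_2}-1\big\}.\]
The slope of $g_1$ tends to $1$ at $-\infty$ and to $w_1/w_2$ at $+\infty$, so $g_1$ is not affine.
\end{proof}

\end{document}
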